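\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithmic,algorithm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\nn}[1]{\|#1\|_{L^2}}

\begin{document}

\title{The Exact Price of Exploiting Spatio-Temporal Correlations of Gradients Online}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient compressors save bits by exploiting structure shared across rounds, but they must deliver each gradient before the next one exists. We determine what this restriction costs, for every kind of structure at once. Take any offline compressor, which sees the whole sequence in advance. Up to lower-order terms, a deterministic online compressor can always match it with $\kappa$ times the bits and $\rho$ times the Euclidean error if and only if $(\kappa-1)(\rho-1)\ge 2$. The curve depends on neither the dimension nor the number of rounds, and it needs no assumption on the gradients. If the gradients can react to earlier reconstructions, as they do in training, randomization does not improve it. Thus squared error within $1+\varepsilon$ of the offline value costs a factor $4/\varepsilon+O(1)$ in bits. For sources that do not react, the price is exponentially smaller. The causal rate-distortion function of every square-integrable source satisfies $R_c((1+\varepsilon)D)\le O(\log^2(1/\varepsilon))\,R(D)$, and this order is optimal. Earlier comparisons were additive, at a constant number of bits per coordinate. Our results are information-theoretic, and the compressors are not computationally efficient.
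\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning (FL) spends much of its bandwidth on the gradients that clients upload. These gradients are redundant. Within a round they are often close to low rank~\cite{atomo,powersgd}, and successive rounds resemble each other~\cite{jhun,edin}.

GradESTC, due to Zheng, Zhang, Deng, Min and Cui~\cite{gradestc}, uses both effects. Each client shares a basis with the server, uploads coefficients, and replaces a few basis vectors per round. The analysis assumes that the previous round's subspace captures a fixed share of the new gradient, and it gives convergence to a neighborhood of a stationary point.

That work first finds temporal correlation by inspecting a finished training run, and then designs a rule to exploit it during the run. This raises a general question. \emph{How much of the redundancy that is visible in hindsight can a compressor remove online?} The redundancy might be a slowly changing basis, a tensor factorization, a relation between layers, or something not yet discovered.

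There are two obstacles. First, an offline compressor describes the structure once, while an online one must keep revising its description. Resending the best current description in each of $T$ rounds multiplies the cost by $T$. Second, training is a closed loop. Compression errors move the model and so change the later gradients.

The question has an exact answer. Our contributions are the following.
\begin{itemize}
\item We convert any offline compressor into a deterministic online one with $\rho$ times the error and, to leading order, $(\rho+1)/(\rho-1)$ times the bits. For example, three times the bits suffice for twice the error.
\item We prove that this tradeoff is optimal for every $\rho>1$. Below the curve, every randomized compressor fails with probability exponentially close to one. The hard offline compressor uses the simplest temporal correlation: it repeats one vector in all rounds.
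\item For sources that do not react to the compressor, we show that the price of average squared error $(1+\varepsilon)D$ is $\Theta(\log^2(1/\varepsilon))$. For reacting sources it is $\Theta(1/\varepsilon)$ under the same criterion.
\item We derive a convergence bound for federated SGD in which the error achievable in hindsight replaces any correlation assumption.
\end{itemize}

\section{Related Work}

\paragraph{Correlations in Gradients}
Low-rank compressors~\cite{atomo,powersgd} use spatial structure. Difference compression~\cite{diana} and temporal decoding~\cite{jhun} use earlier rounds. GradESTC~\cite{gradestc} combines the two, and Edin \emph{et al.}~\cite{edin} study when such correlations pay off. Each method is tied to a particular model of redundancy. We compare against an arbitrary model fitted in hindsight.

\paragraph{Causal Source Coding}
The causal rate-distortion function goes back to Gorbunov and Pinsker~\cite{gp}, and causal codes to Neuhoff and Gilbert~\cite{ng}. The closest results we know bound the cost of causality additively. It is about $0.25$ bit per sample for causal codes at high resolution~\cite{lz}. The gap between the two rate-distortion functions is at most $0.5$ bit per sample for stationary Gaussian sources~\cite{zke,do}. Cont and Heidari~\cite{cont} obtain one bit per sample under a pointwise error constraint. Such bounds give no constant-factor guarantee when the offline rate is far below one bit per coordinate. For individual sequences, Linder and Lugosi~\cite{ll} and Weissman and Merhav~\cite{wm} compete with codes that themselves have limited delay. Our benchmark has no delay constraint.

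\paragraph{Tools}
Our decompressor runs Eldan's stochastic localization~\cite{eldan}, which is a Bayesian filter for a Gaussian channel~\cite{eam}. Sending an index into a shared random list is the standard method of channel simulation~\cite{hjmr,leg}, and it has been used to steer diffusions for image compression~\cite{ddcm}. Our converse uses the volume argument behind data-rate theorems in control~\cite{tm}. For non-reacting sources, the classical relation between information and estimation error~\cite{duncan,gsv} quickly gives a factor $1+1/\varepsilon$, which is our starting point. The lower bound for these sources uses the logarithmic growth of triangular truncation~\cite{kp}.

\section{Our Approach}\label{sec:approach}

A client produces $g=(g_1,\dots,g_T)$ with $g_t\in\R^n$, and $\|g\|^2=\sum_t\|g_t\|^2$. Lengths and information are measured in nats, so one bit counts as $\ln2$.

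An \emph{offline code} is a finite set $\U\subset(\R^n)^T$ of reconstructions, with description lengths $B(u)$ satisfying $\sum_u e^{-B(u)}\le1$. Its encoder may choose $u$ after seeing all of $g$.

In an \emph{online code}, the client sends in round $t$ a binary word determined by $g_1,\dots,g_t$. The word belongs to a prefix-free set that may depend on earlier words. The server then outputs $\hat g_t$ from the words received so far. The total length is $\len(g)$. A randomized online code may also use shared coins.

\begin{table}[t]
\centering
\caption{Notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$B,\ D$ & Offline length and squared error\\
$\kappa,\ \rho$ & Factors lost in length and in Euclidean error\\
$\theta$ & Target squared error per nat of offline length\\
$p(u)$ & Weight of $u\in\U$, known to both sides\\
$A,\ \Lambda$ & Accumulated error and information\\
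$S$ & Potential kept by the client\\
\bottomrule
\end{tabular}
\end{table}

In this section the gradients lie in a finite set $\X\subset\R^n$, such as the floating-point vectors. Fix $\rho>1$, $\theta>0$ and $0<\delta\le\frac12$, and put
\[
\kappa=\frac{\rho+1}{\rho-1},\quad h=1+\frac1\rho,\quad K=(T+1)(2+T\ln|\X|).
\]
The parameter $\theta$ has the units of squared error. We rescale all vectors, and $\theta$ with them, so that
\begin{equation}\label{eq:scale}
\theta=\frac{2}{(1-\delta)(\rho^2-1)}.
\end{equation}

\subsection{Compression by Shared Paths}

Both sides hold a probability vector $p$ on $\U$. It starts at $p^0(u)\propto e^{-B(u)}$, so $p^0(u)\ge e^{-B(u)}$. In round $t$, a Brownian path $(W_s)_{0\le s\le1}$ in $\R^n$ updates the weights and determines the reconstruction:
\begin{equation}\label{eq:filter}
\begin{gathered}
z_s=\sum_u p_s(u)\,u_t,\qquad \hat g_t=\int_0^1z_s\,ds,\\
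dp_s(u)=p_s(u)\,\langle u_t-z_s,\,dW_s\rangle .
\end{gathered}
\end{equation}
The final weights are carried to the next round. The two sides share a fixed list of paths $W^{t,1},W^{t,2},\dots$ for each round, and the client sends only an index.

\subsection{Maintain the Potential}

Let $a_s=g_t-z_s$. The client keeps numbers $A$, $\Lambda$ and $d(u)$, initially zero, whose increments in round $t$ are
\begin{equation}\label{eq:stats}
\begin{gathered}
\Delta A=\int_0^1\|a_s\|^2ds,\qquad \Delta d(u)=\|g_t-u_t\|^2,\\
\Delta\Lambda=h\int_0^1\langle a_s,dW_s\rangle-\frac{h^2}{2}\Delta A .
\end{gathered}
\end{equation}
Thus $e^{\Delta\Lambda}$ is the likelihood ratio of a path with drift $h\,a_s$. It will pay for the index. Define
\begin{align*}
F_u&=\Big(\frac{p^0(u)}{p(u)}\Big)^{\rho}
\exp\Big\{\frac{\rho+1}{2\rho}\big(A-\rho^2d(u)\big)+(\rho-1)\Lambda\Big\},\\
F_\pm&=\exp\big\{\pm\delta\big(\Lambda-(1\pm\delta)h^2A/2\big)\big\},\\
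S&=\tfrac13\Big(F_++F_-+\sum_up^0(u)F_u\Big).
\end{align*}
Write $S_t$ for the value after round $t$, so $S_0=1$. The term $F_u$ compares the client with the offline reconstruction $u$. The terms $F_\pm$ keep $\Lambda$ nearly proportional to $A$. An index $j$ is \emph{admissible} if the path $W^{t,j}$ gives
\begin{equation}\label{eq:adm}
S_t\le(1+1/T)\,S_{t-1}\quad\text{and}\quad j\le Ke^{\Delta\Lambda}.
\end{equation}
Lemma~\ref{lem:list} shows that the lists can be fixed so that an admissible index always exists. Algorithms~\ref{alg:c} and~\ref{alg:s} summarize the code.

\begin{algorithm}[t]
\caption{Client compressor, round $t$}\label{alg:c}
\begin{algorithmic}[1]
\STATE Given $g_t$, find the least $j$ satisfying \eqref{eq:adm}.
\STATE Update $p,A,\Lambda,d$ by \eqref{eq:filter} and \eqref{eq:stats} along $W^{t,j}$.
\STATE Send $j$ in the Elias delta code~\cite{elias}.
\end{algorithmic}
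\end{algorithm}
\begin{algorithm}[t]
\caption{Server decompressor, round $t$}\label{alg:s}
\begin{algorithmic}[1]
\STATE Receive $j$ and run \eqref{eq:filter} along $W^{t,j}$.
\STATE Keep the new weights and output $\hat g_t$.
\end{algorithmic}
\end{algorithm}

\subsection{Compression Level and Time Complexity}

\paragraph{Compression Level}
The compression level is inherited from $\U$. Consider the GradESTC format with $k$ basis vectors of length $l$ and $m$ coefficient columns. A run that sends $v$ basis vectors in total can be stored in $32(Tkm+vl)+Tk$ bits. If $\U$ consists of the reconstructions of all such runs, our code competes with the best bases and replacement times chosen in hindsight. Merging $q$ different formats adds only $\ln q$ to each $B(u)$.

\paragraph{Time Complexity}
The code keeps one weight per element of $\U$ and searches long lists. Its cost is in general exponential in the description length.

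\section{Tradeoff and Convergence Analysis}

\paragraph{Notation and Assumptions}
For a sequence $g$, define
\begin{equation}\label{eq:level}
\ell(g)=\min_{u\in\U}\max\big\{B(u)+5/\delta,\ \|g-u\|^2/\theta\big\}.
\end{equation}
Apart from the slack $5/\delta$, this is the least $\ell$ for which the offline code achieves length $\ell$ and squared error $\theta\ell$ on $g$.

A \emph{reacting source} may choose $g_t$ using its own coins and $\hat g_1,\dots,\hat g_{t-1}$. A deterministic guarantee for every sequence covers all such sources.

A \emph{non-reacting source} is a random sequence $G\in(\R^n)^T$ with a fixed law and $\E\|G\|^2<\infty$. Write $G^t=(G_1,\dots,G_t)$. Shannon's rate-distortion function is
\[
R(D)=\inf\{I(G;U):\ \E\|G-U\|^2\le D\}.
\]
The causal function $R_c(D)$ restricts the infimum to those $U$ for which $U^t$ and $G$ are conditionally independent given $G^t$, for every $t$.

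\paragraph{Main Results}
The first theorem holds for every gradient sequence.

\begin{theorem}\label{thm:all}
For every offline code and all parameters as in Section~\ref{sec:approach}, there is a deterministic online code such that every $g\in\X^T$ satisfies
\begin{align*}
\|g-\hat g\|^2&\le\rho^2\,\theta\,\ell(g),\\
\len(g)&\le M+T\big(1+2\ln(1+2M)\big),
\end{align*}
where $M=\frac{1+\delta}{1-\delta}\,\kappa\,\ell(g)+3/\delta+T\ln K$.
\end{theorem}

The second theorem passes to real inputs and shows that the constants are exact.

\begin{theorem}\label{thm:exact}
(a) Let $\rho>1$ and $(\kappa-1)(\rho-1)=2$. Let $B\ge1$, $D>0$ and $|\U|\le e^B$. There is a deterministic online code such that every $g\in(\R^n)^T$ with $\min_{u\in\U}\|g-u\|^2\le D$ satisfies
\begin{gather*}
\|g-\hat g\|^2\le\rho^2D,\\
\len(g)\le\kappa B+O_\rho\big(\sqrt B+T\ln(2nTB)\big).
\end{gather*}

(b) Let $\rho\ge1$, $\kappa>0$ and $(\kappa-1)(\rho-1)<2$. There are $T,b,D>0$, depending only on $\kappa$ and $\rho$, with the following property. For every $n$, with $B=bn$, there are a set $\U$ of at most $e^B$ constant sequences and a reacting source whose output is always within squared distance $D$ of $\U$, such that every randomized online code has
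\[
\Pr\big[\|g-\hat g\|^2\le\rho^2D\ \text{and}\ \len(g)\le\kappa B\big]\le e^{-n}.
\]
\end{theorem}

The third theorem concerns average performance and separates the two kinds of source.

\begin{theorem}\label{thm:open}
Let $0<\varepsilon\le\frac12$.

(a) For every non-reacting source and every $D>0$,
\[
R_c\big((1+\varepsilon)D\big)\le258\,\lceil\log_2(1/\varepsilon)\rceil^2\,R(D).
\]

(b) For every $n$ there are a Gaussian source with $T=\lfloor1/\varepsilon\rfloor$ and a $D>0$ such that
\[
R(D)\le\frac{n\ln2}{2},\qquad R_c\big((1+\varepsilon)D\big)\ge n\,\frac{\ln^2T-\pi^2}{4\pi^2}.
\]

(c) For arbitrarily large $B$, in dimension $O_\varepsilon(B)$ and with $O_\varepsilon(1)$ rounds, there are $D>0$, a set $\U$ with $|\U|\le e^B$, and a reacting source always within squared distance $D$ of $\U$, with the following property. Every randomized online code with $\E\|g-\hat g\|^2\le(1+\varepsilon)D$ has $\E\len(g)\ge B/(4\varepsilon)$.
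\end{theorem}

For the application to FL, let $f=\frac1N\sum_{i=1}^Nf_i$ be $L$-smooth and bounded below by $f^*$. Given the past, the clients draw independent gradients $g_{i,t}\in\X$ with mean $\nabla f_i(x_t)$ and variance at most $\sigma_g^2$. Each client uses the code of Theorem~\ref{thm:all}. As in difference compression~\cite{diana}, it also sends an independent unbiased sketch $\mathcal C$ of its residual, where $\E\|\mathcal C(r)-r\|^2\le\omega\|r\|^2$. The server sets
\[
x_{t+1}=x_t-\frac\eta N\sum_i\big(\hat g_{i,t}+\mathcal C(g_{i,t}-\hat g_{i,t})\big).
\]

\begin{corollary}\label{cor}
Let $\bar D=\frac{\theta}{NT}\sum_i\E\,\ell(g_i)$. For $0<\eta\le1/L$,
\begin{align*}
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le{}&\frac{2(f(x_1)-f^*)}{\eta T}\\
&+\frac{L\eta}{N}\big(\sigma_g^2+\omega\rho^2\bar D\big).
\end{align*}
\end{corollary}

All proofs are in the Appendix.

\paragraph{Discussion}
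The remainder in Theorem~\ref{thm:exact}(a) is $o(B)$ once the offline code spends more than logarithmically many bits per round. The instances in part (b) have fixed $T$ and $B\to\infty$, so they lie in this regime. Hence $(\kappa-1)(\rho-1)=2$ is the exact boundary. At $\rho^2=1+\varepsilon$ it gives $\kappa=4/\varepsilon+O(1)$.

Theorem~\ref{thm:open} shows that the order $1/\varepsilon$ comes from the closed loop. Not knowing the future costs only $\log^2(1/\varepsilon)$ when the law of the source is fixed and known. This comparison is operational, because simulating the channel round by round attains $R_c$ with shared coins and logarithmic overhead per round~\cite{leg,ack}.

In Corollary~\ref{cor}, $\bar D$ is the offline benchmark's squared error per round on the gradients that actually occurred. It takes the place of the correlation assumption in~\cite{gradestc}. It is multiplied by $\eta/N$, so bounded $\bar D$ gives the usual $O(1/\sqrt{NT})$ rate for $T\ge N$, with no error floor. The sketches are an additional uplink cost.

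\section{Conclusion}

Every correlation that helps to compress a finished gradient sequence can also be exploited while the sequence is produced. The worst-case price is exactly $(\kappa-1)(\rho-1)=2$. For non-reacting sources it falls to $\Theta(\log^2(1/\varepsilon))$. We report no experiments, and we do not claim that any particular network attains the lower bounds. Two open problems are to approach the curve in polynomial time for formats such as that of GradESTC, and to find the leading constant for non-reacting sources.

\appendix[Proof of Theorems]

\subsection{Proof of Theorem~\ref{thm:all}}

Put $w_s=u_t-z_s$. In logarithmic coordinates, \eqref{eq:filter} reads
\begin{equation}\label{eq:logp}
d\ln p_s(u)=\langle w_s,dW_s\rangle-\tfrac12\|w_s\|^2ds .
\end{equation}
With $z_s$ written as a normalized weighted mean, the coefficients are bounded and Lipschitz in these coordinates. So there is a unique strong solution. By It\^o's formula $\sum_up_s(u)$ is constant, and hence $0<p_s(u)\le1$.

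\begin{lemma}\label{lem:mart}
Fix the state before round $t$ and the input $g_t$. If $W$ is a standard Brownian motion and $\varphi=e^{\Delta\Lambda}$, then $\E\varphi=1$ and $\E[\varphi S_t]=S_{t-1}$.
\end{lemma}
\begin{IEEEproof}
For a bounded adapted process $v$, the variable
\[
\mathcal E(v)=\exp\Big\{\int_0^1\langle v_s,dW_s\rangle-\frac12\int_0^1\|v_s\|^2ds\Big\}
\]
has mean one. By \eqref{eq:stats}, $\varphi=\mathcal E(ha)$ and
\[
\varphi\,F_{\pm,t}/F_{\pm,t-1}=\mathcal E\big((1\pm\delta)ha\big).
\]
For $F_u$, use \eqref{eq:logp}, $g_t-u_t=a_s-w_s$ and $\rho h=\rho+1$. They give
\begin{align*}
&\ln\frac{\varphi F_{u,t}}{F_{u,t-1}}=\int_0^1\langle(\rho+1)a-\rho w,\,dW\rangle\\
&\quad-\frac12\int_0^1\Big((\rho+1)\|a\|^2+\rho(\rho+1)\|a-w\|^2-\rho\|w\|^2\Big)ds .
\end{align*}
Expanding the squares shows that the last integrand equals $\|(\rho+1)a-\rho w\|^2$. Therefore
\[
\varphi F_{u,t}/F_{u,t-1}=\mathcal E\big((\rho+1)a-\rho w\big).
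\]
The processes $a$ and $w$ are bounded because $\U$ is finite. Taking expectations and summing proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:list}
The lists can be fixed so that an admissible index exists in every round, for every $g\in\X^T$.
\end{lemma}
\begin{IEEEproof}
Suppose the lists before round $t$ are fixed. A prefix $(g_1,\dots,g_t)$ then determines the state and the input. Let $\mathcal A$ be the event $S_t\le(1+1/T)S_{t-1}$. Lemma~\ref{lem:mart} and Markov's inequality under the density $\varphi$ give $\E[\varphi1_{\mathcal A}]\ge1/(T+1)$.

Draw $W^{t,1},W^{t,2},\dots$ as independent Brownian motions. The events that $j$ is admissible are independent, and their probabilities sum to
\[
\E\big[1_{\mathcal A}\lfloor K\varphi\rfloor\big]\ge\frac K{T+1}-1=1+T\ln|\X|.
\]
So none occurs with probability at most $e^{-1}|\X|^{-T}$. There are at most $|\X|^T$ prefixes, so with positive probability the list serves all of them.

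For each of the finitely many reachable weight vectors, fix one measurable version of the solution of \eqref{eq:filter}, used by both sides. Do likewise for \eqref{eq:stats} and each prefix. The exceptional lists form a null set, so we can choose a good list outside it. Induction on $t$ finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:all}]
By \eqref{eq:adm}, $S_T\le e$. At the end, each of $F_+$, $F_-$ and $p^0(u)F_u$ is therefore at most $3e<e^3$. The bounds on $F_\pm$ give
\begin{equation}\label{eq:two}
(1-\delta)\frac{h^2A}2-\frac3\delta\le\Lambda\le(1+\delta)\frac{h^2A}2+\frac3\delta .
\end{equation}
In the bound on $p^0(u)F_u$, use $p(u)\le1$ and $p^0(u)\ge e^{-B(u)}$. Taking logarithms and dividing by $\rho+1$ gives
\begin{equation}\label{eq:lag}
\frac A{2\rho}+\frac\Lambda\kappa\le\frac\rho2\|g-u\|^2+B(u)+\frac32 .
\end{equation}
By \eqref{eq:scale},
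\begin{equation}\label{eq:conv}
(1-\delta)\frac{h^2A}{2\kappa}=\frac{A}{\rho^2\theta}.
\end{equation}
Insert the lower bound of \eqref{eq:two} into \eqref{eq:lag}, and take $u$ attaining \eqref{eq:level}. Then
\begin{align*}
\frac A{\rho^2}\Big(\frac\rho2+\frac1\theta\Big)&\le\frac\rho2\|g-u\|^2+B(u)+\frac5\delta\\
&\le\theta\,\ell(g)\Big(\frac\rho2+\frac1\theta\Big).
\end{align*}
Thus $A\le\rho^2\theta\ell(g)$. Jensen's inequality gives $\|g-\hat g\|^2\le A$, which is the first claim.

Let $j_t$ be the index sent in round $t$. By \eqref{eq:adm}, \eqref{eq:two} and \eqref{eq:conv},
\[
\sum_t\ln j_t\le\Lambda+T\ln K\le M .
\]
In particular each $\ln j_t\le M$. The Elias delta code spends at most $\ln j+2\ln(1+2\ln j)+1$ nats on $j$. Summing proves the second claim.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{IEEEproof}[Proof of (a)]
Put $\beta=\min\{1,(\rho-1)/(4B)\}$ and $\rho'=(\rho-\beta)/(1+\beta)$. Then $\rho'>1$ and
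\[
\frac{\rho'+1}{\rho'-1}=\frac{\rho+1}{\rho-1-2\beta}\le\kappa\,(1+1/B).
\]
Let $\X$ be a net of mesh $\beta\sqrt{D/T}$ for the balls of radius $\sqrt D$ around all the points $u_t$. We can take $|\X|\le Te^B(3\sqrt T/\beta)^n$. Round each $g_t$ to a nearest point $g'_t\in\X$. Then $\|g-g'\|\le\beta\sqrt D$, and $g'$ is within distance $(1+\beta)\sqrt D$ of $\U$.

Apply Theorem~\ref{thm:all} to $g'$ with parameter $\rho'$, lengths $B(u)=B$, and
\[
\delta=\frac1{2\sqrt B},\qquad\theta=\frac{(1+\beta)^2D}{B+5/\delta}.
\]
Here $\ell(g')=B+10\sqrt B$. Hence
\[
\|g-\hat g\|\le\big(\rho'(1+\beta)+\beta\big)\sqrt D=\rho\sqrt D .
\]
Also $M\le\kappa B+O_\rho(\sqrt B)+T\ln K$. Both $\ln K$ and $\ln(1+2M)$ are $O_\rho(\ln(2nTB))$, which gives the length bound.
\end{IEEEproof}

The hard source adds a damped copy of the last compression error to its running mean. Fix $0<c<1$ and $q>0$. Draw $g_1$ uniformly from the unit ball of $\R^n$. With $\bar g_t=\frac1t\sum_{s\le t}g_s$, set for $t<T$
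\begin{equation}\label{eq:source}
g_{t+1}=\bar g_t+r_t,\qquad r_t=\alpha_t\,c\,(g_t-\hat g_t).
\end{equation}
Here $\alpha_t$ is the largest number in $[0,1]$ for which $\sum_{s\le t}\|r_s\|^2\le1$. Let $\Phi=\sum_{t<T}\|r_t\|^2$, so that
\begin{equation}\label{eq:phi}
\Phi\le\min\{1,\ c^2\|g-\hat g\|^2\}.
\end{equation}
The usual updates for a mean and a variance give
\begin{equation}\label{eq:var}
\begin{gathered}
\bar g_T=g_1+\sum_{t<T}\frac{r_t}{t+1},\\
\sum_{t\le T}\|g_t-\bar g_T\|^2=\sum_{t<T}\frac t{t+1}\|r_t\|^2\le\Phi .
\end{gathered}
\end{equation}
By Cauchy--Schwarz, $\|\bar g_T\|\le2$. Let $\U$ consist of the constant sequences whose value lies in a $(q/\sqrt T)$-net of the ball of radius $2$. We can take $|\U|\le e^B$ with $B=bn$ and $b=\ln(1+4\sqrt T/q)$. By \eqref{eq:var}, $g$ is always within squared distance $D=(1+q)^2$ of $\U$.

\begin{lemma}\label{lem:vol}
Let $0<\kappa<(1+c)/(1-c)$. There is $T=T(c,q,\kappa)$ such that, for every $n$ and every randomized online code,
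\[
\Pr[\Phi<1\ \text{and}\ \len(g)\le\kappa B]\le e^{-n}.
\]
\end{lemma}
\begin{IEEEproof}
Fix the coins of the code. By Kraft's inequality, at most $e^{\kappa B}$ transcripts have length at most $\kappa B$. Fix one of them. It determines $\hat g$.

If $\Phi<1$, then every $\alpha_t=1$. So \eqref{eq:source} gives $g_t-\hat g_t=\gamma_tg_1+v_t$, where $v_t$ depends only on $\hat g$ and
\[
\gamma_1=1,\qquad\gamma_{t+1}=\frac1t\sum_{s\le t}\gamma_s+c\,\gamma_t .
\]
The inequality $c^2\sum_{t<T}\|\gamma_tg_1+v_t\|^2<1$ confines $g_1$ to a ball of radius $(c^2\sum_{t<T}\gamma_t^2)^{-1/2}$. Comparing volumes, the probability in the lemma is at most
\begin{equation}\label{eq:volume}
\left[\frac{(1+4\sqrt T/q)^\kappa}{c\,\big(\sum_{t<T}\gamma_t^2\big)^{1/2}}\right]^n .
\end{equation}

Choose $0<\lambda<c/(1-c)$ with $1+2\lambda>\kappa$. Then $\frac1{1+\lambda}+c>1$. So there is $t_0$ such that $\frac1{1+\lambda}+c\ge(1+1/t)^\lambda$ for $t\ge t_0$. Let $C=\min_{t\le t_0}\gamma_tt^{-\lambda}>0$. If $t\ge t_0$ and $\gamma_s\ge Cs^\lambda$ for all $s\le t$, then
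\[
\gamma_{t+1}\ge Ct^\lambda\Big(\frac1{1+\lambda}+c\Big)\ge C(t+1)^\lambda .
\]
Hence $\gamma_t\ge Ct^\lambda$ for all $t$. The bracket in \eqref{eq:volume} is therefore $O(T^{(\kappa-1-2\lambda)/2})$, which is below $1/e$ for large $T$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Since $(\kappa-1)(\rho-1)<2$, there is $0<c<1/\rho$ with $(1+c)/(1-c)>\kappa$. Choose $q>0$ with $c\rho(1+q)<1$. By \eqref{eq:phi}, $\|g-\hat g\|^2\le\rho^2D$ implies $\Phi<1$. Now apply Lemma~\ref{lem:vol}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:open}}

We use two standard facts, also in conditional form. First, let $Y=\xi+\sigma\nu$, where $\E\|\xi\|^2<\infty$ and $\nu$ is an independent standard Gaussian vector. Then
\begin{equation}\label{eq:immse}
\E\|\xi-\E[\xi|Y]\|^2\le2\sigma^2I(\xi;Y)\le\E\|\xi-\E\xi\|^2 .
\end{equation}
Indeed, the derivative of $I(\xi;Y)$ with respect to $\sigma^{-2}$ is half the minimum mean squared error~\cite{gsv}, and that error is nonincreasing in $\sigma^{-2}$.

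Second, suppose $\E e^{\langle v,\zeta\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$. Then, for any random variable $U$,
\begin{equation}\label{eq:dv}
\E\big\|\E[\zeta|U]\big\|^2\le2s^2I(\zeta;U).
\end{equation}
To see this, apply the Donsker--Varadhan inequality to the law of $\zeta$ given $U$, with test function $\langle v,\cdot\rangle$ and $v=\E[\zeta|U]/s^2$.

For part (a), fix $B>R(D)$ and $U$ with $I(G;U)\le B$ and $\E\|G-U\|^2\le D$. Write $\nn\xi^2=\sum_t\E\|\xi_t\|^2$. A \emph{description} is a process $Z$ in which $Z_t$ is a function of $G^t$ and of noise independent of $(G,U)$. Its \emph{rate} is $I(G;Z)$. Its \emph{distortion} is $\nn e^2$, where $e_t=G_t-\E[G_t|Z^t]$. The reconstruction $\E[G_t|Z^t]$ is causal, so each description gives an upper bound on $R_c$.

Fix a description $Z$, and let $\Pi$ be the orthogonal projection $(\Pi\xi)_t=\E[\xi_t|U,Z^t]$. Call $\xi$ an \emph{estimate} if $\xi_t=\E[e_t|Z^t,O^t]$, where $O_t$ is a function of $(G^t,Z^t)$ and of noise independent of $(G,U,Z)$. Taking $O=G$ shows that $e$ is an estimate.

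We will filter $e$ repeatedly and transmit only the last stage. The next lemma shows that one stage barely changes the part of the signal that $U$ explains.

\begin{lemma}\label{lem:stage}
Let $\xi$ be an estimate. Let $Y_t=\xi_t+\sigma\nu_t$ with fresh standard Gaussian noise, and $\xi'_t=\E[\xi_t|Z^t,Y^t]$. Then:
\begin{enumerate}
\item $\xi'$ is an estimate, and $(Z,Y)$ has distortion $\nn e^2-\nn{\xi'}^2$;
\item $I(G;Z,Y)\le I(G;Z)+\nn\xi^2/(2\sigma^2)$;
\item $\nn{\Pi(\xi'-\xi)}\le\sigma\sqrt{2B}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) We have $\xi_t=\E[e_t|Z^t,O^t,\nu^t]$, and $Y^t$ is a function of $(Z^t,O^t,\nu^t)$. The tower property gives $\xi'_t=\E[e_t|Z^t,Y^t]$. The formula for the distortion follows by orthogonality.

2) Put $\F_t=(Z^t,Y^{t-1})$. By the chain rule,
\[
I(G;Z,Y)=\sum_tI(G;Z_t|Z^{t-1},Y^{t-1})+\sum_tI(G;Y_t|\F_t).
\]
Given $(G,Z^{t-1})$, the variables $Y^{t-1}$ and $Z_t$ are independent. So the $t$-th term of the first sum is at most $I(G;Z_t|Z^{t-1})$, and that sum is at most $I(G;Z)$. The $t$-th term of the second sum is at most $I(\xi_t;Y_t|\F_t)$. By \eqref{eq:immse}, this is at most $\E\|\xi_t\|^2/(2\sigma^2)$.

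3) Let $\zeta_t=\E[\nu_t|\F_t,Y_t]$, so that $\xi'_t-\xi_t=\sigma(\nu_t-\zeta_t)$. Since $\nu_t$ is independent of $(U,\F_t)$,
\[
\E[\xi'_t-\xi_t|U,\F_t]=-\sigma\,\E[\zeta_t|U,\F_t].
\]
Jensen's inequality gives $\E[e^{\langle v,\zeta_t\rangle}|\F_t]\le e^{\|v\|^2/2}$. By \eqref{eq:dv} and data processing,
\[
\E\big\|\E[\xi'_t-\xi_t|U,\F_t]\big\|^2\le2\sigma^2I(U;Y_t|\F_t).
\]
Conditioning only on $(U,Z^t)$ cannot increase the left side. Finally,
\[
\sum_tI(U;Y_t|\F_t)\le I(U;Z,Y)\le I(U;G)\le B .
\]
This proves the third claim.
\end{IEEEproof}

Let $J=\lceil\log_2(1/\varepsilon)\rceil$.

\begin{lemma}\label{lem:half}
Suppose $Z$ has distortion $D+\Gamma$ with $\varepsilon D<\Gamma\le D$. Then there is a description with one of the following properties:
\begin{itemize}
\item distortion $D$ and rate at most $I(G;Z)+128J^2B$;
\item distortion at most $D+\Gamma/2$ and rate at most $I(G;Z)+128B$.
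\end{itemize}
\end{lemma}
\begin{IEEEproof}
We have $(e-\Pi e)_t=G_t-\E[G_t|U,Z^t]$. So $\nn{e-\Pi e}^2\le D$, and hence $\nn{\Pi e}^2\ge\Gamma$.

Let $\sigma^2=\Gamma/(128J^2B)$. Start from $\xi^{(0)}=e$, and write $V_i=\nn{\xi^{(i)}}^2$. While $V_i>2\Gamma$, obtain $\xi^{(i+1)}$ from $\xi^{(i)}$ by Lemma~\ref{lem:stage} with noise level $\sigma$.

Suppose some such stage has $V_{i+1}\ge V_i/2$, so that $V_{i+1}>\Gamma$. Use that stage's description $(Z,Y)$ with probability $\Gamma/V_{i+1}$, and $Z$ otherwise. The choice is made by an independent coin included in the description. The distortion is then $D$, and the extra rate is at most
\[
\frac{\Gamma}{V_{i+1}}\cdot\frac{V_i}{2\sigma^2}\le\frac\Gamma{\sigma^2}=128J^2B .
\]

Otherwise $V_i$ at least halves at every stage. Since $V_0\le2D$ and $2^{-J}\cdot 2D<2\Gamma$, we reach some $i\le J$ with $V_i\le2\Gamma$. Run one more stage, with noise level $J\sigma$. Its description has extra rate at most $2\Gamma/(2J^2\sigma^2)=128B$. By the third claim of Lemma~\ref{lem:stage},
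\[
\sqrt{V_{i+1}}\ge\nn{\Pi\xi^{(i+1)}}\ge\sqrt\Gamma-2J\sigma\sqrt{2B}=\tfrac34\sqrt\Gamma .
\]
Its distortion is therefore $D+\Gamma-V_{i+1}\le D+\Gamma/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (a)]
Start with $Z_t=G_t+\sigma\nu_t$ and $\sigma^2=D/(2B)$. The upper bound in \eqref{eq:immse}, given $U$, yields
\[
I(G;Z)=I(U;Z)+I(G;Z|U)\le B+\frac D{2\sigma^2}=2B .
\]
Apply the lower bound in \eqref{eq:immse} given $Z^{t-1}$, and sum over $t$. The distortion is at most $2\sigma^2I(G;Z)\le2D$.

Now apply Lemma~\ref{lem:half} until the distortion is at most $(1+\varepsilon)D$. Its second outcome occurs at most $J$ times and its first at most once. The final rate is at most $(2+128J+128J^2)B\le258J^2B$. Let $B\downarrow R(D)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Let $H$ be the $T\times T$ matrix with entries $H_{ts}=1/(t-s+\frac12)$. It is a section of the Toeplitz operator with symbol $i\pi e^{-ix/2}$ on $(0,2\pi)$, so $\|H\|\le\pi$. Let $H_0$ be its lower triangular part, including the diagonal. Set $G=H_0\zeta$, where $\zeta_1,\dots,\zeta_T$ are independent standard Gaussian vectors in $\R^n$. Then
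\[
V:=\E\|G\|^2\le nT\sum_{j\ge0}(j+\tfrac12)^{-2}=nT\pi^2/2 .
\]
Row $t$ of $H_0$ sums to at least $1+\ln t$. Testing on the all-ones vector gives $\mu:=\|H_0\|^2\ge\ln^2T$.

Thus $G$ has $n$ independent principal components of variance $\mu$. Halving their error costs $\frac n2\ln2$ nats. So $R(D)\le\frac n2\ln2$ for $D=V-n\mu/2$.

Now let $U$ be causal. Since $G^t$ and $\zeta^t$ determine each other, $U^t$ is independent of $\zeta_{t+1},\dots,\zeta_T$. Hence $\E[G_t|U^t]=\E[(H\zeta)_t|U^t]$. Jensen's inequality and \eqref{eq:dv} give
\begin{align*}
V-\E\|G-U\|^2&\le\sum_t\E\big\|\E[G_t|U^t]\big\|^2\\
&\le\E\big\|H\,\E[\zeta|U]\big\|^2\le2\pi^2I(G;U).
\end{align*}
Since $\varepsilon T\le1$, we have $\varepsilon D\le n\pi^2/2$. If $\E\|G-U\|^2\le(1+\varepsilon)D$, the left side is therefore at least $n(\mu-\pi^2)/2$. This proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of (c)]
Use the source \eqref{eq:source} with $n\ge2$ and
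\[
c^{-2}=1+4\varepsilon,\qquad(1+\varepsilon)(1+q)^2=1+\tfrac32\varepsilon .
\]
Then $(1+c)/(1-c)=(1+1/c)^2/(4\varepsilon)>1/\varepsilon$. Take $T$ from Lemma~\ref{lem:vol} with $\kappa=1/\varepsilon$.

Embed $\R^n$ in $\R^{n'}$, where $n'=\max\{n,\lceil B/\varepsilon^2\rceil\}$, and project $\hat g_t$ onto $\R^n$ in \eqref{eq:source}. Append a last round $g_{T+1}=\sqrt{1-\Phi}\,\zeta$, with $\zeta$ independent and uniform on $\{\pm1/\sqrt{n'}\}^{n'}$. Extend each $u\in\U$ by zero in that round. By \eqref{eq:var}, the sequence is still within squared distance $D=(1+q)^2$ of $\U$.

Suppose a code has expected squared error at most $(1+\varepsilon)D$ and expected length below $B/(4\varepsilon)$. Given the coins and the first $T$ rounds, its last word carries on average less than $B/(4\varepsilon)$ nats about $\zeta$. Apply \eqref{eq:dv} with $s^2=1/n'$. The expected squared error in the last round is then at least $1-\E\Phi-\varepsilon/2$. By \eqref{eq:phi}, the earlier rounds contribute at least $(1+4\varepsilon)\E\Phi$. Thus
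\[
1+4\varepsilon\,\E\Phi-\tfrac12\varepsilon\le1+\tfrac32\varepsilon .
\]
So $\E\Phi\le\frac12$, and $\Pr[\Phi<1]\ge\frac12$. By Lemma~\ref{lem:vol}, the length exceeds $B/\varepsilon$ with probability at least $\frac12-e^{-2}>\frac14$. This contradicts the assumed expected length.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{IEEEproof}
Given the past, the averaged update is unbiased for $\nabla f(x_t)$. By independence, its expected variance $v_t$ satisfies
\[
v_t\le\frac{\sigma_g^2}N+\frac\omega{N^2}\sum_i\E\|g_{i,t}-\hat g_{i,t}\|^2 .
\]
Theorem~\ref{thm:all} holds on every trajectory, so $\sum_tv_t\le T(\sigma_g^2+\omega\rho^2\bar D)/N$. Smoothness and $\eta\le1/L$ give
\[
\E f(x_{t+1})\le\E f(x_t)-\frac\eta2\E\|\nabla f(x_t)\|^2+\frac{L\eta^2}2v_t .
\]
Sum over $t$ and divide by $\eta T/2$.
\end{IEEEproof}

\end{document}
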